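# Herglotz's theorem for strongly mixing time series on function spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize, in two settings, the spectral measures of strongly mixing time series with finite second moments and values in a separable Hilbert space. For weakly stationary series no mixing rate is assumed. The condition is that a spectral density operator $f$ exists and that $f^{1/2}\phi$ is a trigonometric polynomial for a dense set of square integrable functions $\phi$. For strictly stationary series with summable mixing coefficients, the spectral measures are exactly the countable sums of spectral measures of finite moving averages. In both settings, every admissible measure is attained by an absolutely regular series with an arbitrarily fast mixing rate. We apply these results to harmonic principal components, and we exhibit a functional autoregression whose autocovariance operators belong to no strongly mixing series.

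*Keywords:* Functional data analysis, spectral analysis, strong mixing, time series

*2020 Mathematics Subject Classification.* Primary: 60G10; Secondary: 62M15, 47A68.

## 1. Introduction

The second order structure of a weakly stationary time series $\{X_t\}$ with values in a separable Hilbert space $H$ is given by its lag covariance operators $\mathcal C_h$. By the functional Herglotz theorem of van Delft and Eichler (2020), these can be written as
$$\mathcal C_h=\int_{-\pi}^{\pi}e^{ih\omega}\,d\mathscr F(\omega),\qquad h\in\mathbb Z,\tag{1.1}$$
for a unique measure $\mathscr F$ with values in the non-negative trace class operators; see also Durand and Roueff (2019). This extends the harmonic principal component analysis of Panaretos and Tavakoli (2013) and Hörmann et al. (2015) beyond short memory. Stationarity places no further restriction on $\mathscr F$.

Inference, however, requires some form of asymptotic independence. The classical assumption is the strong mixing condition of Rosenblatt (1956). It is therefore natural to ask for the corresponding Herglotz theorem: which measures $\mathscr F$ belong to strongly mixing series?

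For scalar Gaussian series the answer is classical. Kolmogorov and Rozanov (1960) reduced strong mixing to a statement on the angle between the linear past and future. The resulting problem was studied by Ibragimov (1965, 1970) and solved by Helson and Sarason (1967) and Sarason (1972). Treil and Volberg (1999) treated the multivariate case of full rank. Without Gaussianity this reduction is not available, since the past and future of a strongly mixing series may be perfectly correlated on rare events; see Bradley (2005). On function spaces, sufficient conditions for mixing are known for particular models (Lu et al., 2022; Suzuki and Terada, 2026), while much of the literature follows Hörmann and Kokoszka (2010) and uses $L^p$-$m$-approximability instead.

In this article we give two characterizations. They hold in every dimension and assume only finite second moments.

* The measure $\mathscr F$ belongs to a **weakly stationary** strongly mixing series if and only if it has a density $f$ and the functions $\phi$ for which $f^{1/2}\phi$ is a trigonometric polynomial are dense among the square integrable $H$-valued functions (Theorem 3.6). No mixing rate is involved. We deduce this from a description of the covariance kernels of all strongly mixing sequences, stationary or not (Theorem 3.5).

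* The measure $\mathscr F$ belongs to a **strictly stationary** series with **summable** strong mixing coefficients if and only if it has a density of the form
$$f(\omega)=\sum_{k=1}^\infty p_k(\omega)\otimes p_k(\omega),\tag{1.2}$$
where the $p_k$ are $H$-valued trigonometric polynomials (Theorem 4.1).

In both cases the series can then be chosen absolutely regular with any prescribed rate. The operator Fejér–Riesz theorem (Rosenblum, 1968) gives (1.2) for finitely dependent series. Our second result shows that this exact algebraic structure persists under summable mixing, provided the degrees may be unbounded. Some rate assumption is needed for this (Remark 4.5), and we do not characterize the strictly stationary series with non-summable coefficients.

Neither condition can be checked on finite dimensional projections. Example 5.4 is a functional autoregression all of whose finite dimensional projections have analytic, positive definite spectral densities, and yet no strongly mixing series has its autocovariance operators. The non-mixing autoregression of Andrews (1984) depends on the distribution of the innovations, whereas here the obstruction lies in the second order structure alone. We also show that, if a strongly mixing series has a gap after its $\ell$-th eigenvalue at almost every frequency, its optimal approximation of rank $\ell$ can be strongly mixing only when the eigenprojection is a rational function of $e^{i\omega}$.

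The article is organized as follows. Section 2 fixes the notation. In Section 3, we construct random variables that are exactly orthogonal to both the remote past and the remote future, and we derive the first characterization. In Section 4, we control these variables uniformly over frequencies and obtain (1.2). Section 5 contains the applications. Three auxiliary proofs are given in the Appendix.

## 2. Notation and preliminaries

### 2.1. The function space

Hilbert spaces are complex and separable, with inner products linear in the first argument. We write $(a\otimes b)x=\langle x,b\rangle a$. The trace class operators on $H$ are denoted by $S_1(H)$, and the non-negative ones by $S_1(H)^+$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $dm=d\omega/2\pi$. For a Hilbert space $\mathcal K$, let $L^2_{\mathcal K}$ be the space of square integrable functions from $(\mathbb T,m)$ to $\mathcal K$, and let $C_{\mathcal K}$ be the space of continuous ones with the supremum norm $\|\cdot\|_\infty$. The *coefficients* of an integrable function $g$ are $\int e^{it\omega}g\,dm$, $t\in\mathbb Z$. A *trigonometric polynomial* is a function
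$$p(\omega)=\sum_t a(t)e^{-it\omega}$$
with finitely many non-zero coefficients $a(t)$. Functions that agree almost everywhere are identified.

### 2.2. Functional time series and mixing

A functional time series is a sequence $X=\{X_t:t\in\mathbb Z\}$ of random elements of $H$. We assume throughout that $\mathbb E\|X_t\|^2<\infty$ and $\mathbb EX_t=0$. The series is weakly stationary if $\mathbb E(X_s\otimes X_t)=\mathcal C_{s-t}$, and its spectral measure is then defined by (1.1). If $\operatorname{tr}\mathscr F$ is absolutely continuous, then $d\mathscr F=f\,dm$ for an integrable function $f:\mathbb T\to S_1(H)^+$, because $S_1(H)$ has the Radon–Nikodym property (see Durand and Roueff, 2019). We call $f$ the spectral density.

Let $\mathcal P_j=\sigma(X_t:t\le j)$ and $\mathcal Q_j=\sigma(X_t:t\ge j)$. The strong mixing coefficients are
$$\alpha(n)=\sup_j\ \sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal P_j,\ B\in\mathcal Q_{j+n}\}.$$
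The coefficient $\beta(n)$ is the supremum over $j$ of the total variation distance between the joint law of $(X_t)_{t\le j}$ and $(X_t)_{t\ge j+n}$ and the product of their laws. The series is *strongly mixing* if $\alpha(n)\to0$ and *absolutely regular* if $\beta(n)\to0$.

We use three standard facts (Bradley, 2005, 2007). First, $2\alpha(n)\le\beta(n)$. Secondly, if $U$ is $\mathcal P_j$-measurable, $V$ is $\mathcal Q_{j+n}$-measurable, and both are complex-valued and bounded by one, then
$$|\mathbb E(U\bar V)-\mathbb EU\,\mathbb E\bar V|\le16\,\alpha(n).\tag{2.1}$$
Thirdly, under strong mixing the $\sigma$-algebras $\bigcap_j\mathcal P_j$ and $\bigcap_j\mathcal Q_j$ are trivial.

Let $L_0^2$ be the separable Hilbert space of all centered, square integrable, complex random variables that are measurable with respect to $X$. Its norm is $\|\cdot\|_2$. Let $P_j$ and $Q_j$ denote conditional expectation given $\mathcal P_j$ and $\mathcal Q_j$. Under strong mixing, the third fact and martingale convergence give
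$$L^2_0=\bigoplus_{t\in\mathbb Z}\operatorname{ran}(P_t-P_{t-1})=\bigoplus_{t\in\mathbb Z}\operatorname{ran}(Q_t-Q_{t+1}).\tag{2.2}$$
Bounded variables are dense in each summand, since conditional expectations preserve boundedness.

## 3. Herglotz's theorem under strong mixing

Inequality (2.1) concerns bounded variables. The spectral measure concerns linear functionals of $X$, whose squares need not be uniformly integrable after normalization. Small correlations with bounded functions of the past and future are therefore of little use to us. We need variables for which these correlations vanish exactly.

### 3.1. Localized random variables

No stationarity is assumed in this subsection.

**Definition 3.1.** A variable $\xi\in L^2_0$ is *localized* if $P_j\xi=0$ and $Q_k\xi=0$ for some integers $j$ and $k$.

The localized variables form a linear space that is closed under complex conjugation. If $\xi$ is localized, then $\mathbb E(\xi X_t)=0$ for all but finitely many $t$.

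One may try to localize a variable by subtracting conditional expectations given the past and the future in turn, as in Breiman and Friedman (1985). Under strong mixing the accumulated corrections need not stay bounded, and (2.1) is then lost. We prevent this by damping the original variable wherever the correction is large. A similar damping keeps test functions bounded in McGehee et al. (1981).

**Lemma 3.2.** *Let $D$ be $\mathcal P_0$-measurable with $|D|\le1$ and $P_{-1}D=0$, and let $n\ge1$. Then there is a centered $\mathcal P_0$-measurable variable $G$ with $|G|\le1$ such that, with $V=Q_nG$,*
$$P_{-1}G=P_{-1}V,\qquad \|V\|_2\le4\alpha(n)^{1/2},\qquad \|G-P_{-1}G-D\|_2\le4\alpha(n)^{1/2}.\tag{3.1}$$
*In particular, $G-V$ is localized and $\|G-V-D\|_2\le12\,\alpha(n)^{1/2}$.*

*Proof.* If $Y$ is centered, $\mathcal P_0$-measurable and bounded by one, then (2.1) gives
$$\|Q_nY\|_2^2=\mathbb E\big(Y\,\overline{Q_nY}\big)\le16\,\alpha(n).\tag{3.2}$$
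Put $u_0=0$ and define recursively
$$G_k=(1-|u_k|)\,D+u_k,\qquad u_{k+1}=P_{-1}Q_nG_k .$$
If $|u_k|\le1$, then $|G_k|\le1$ and hence $|u_{k+1}|\le1$. So all these variables are bounded by one. Since $u_k$ is $\mathcal P_{-1}$-measurable and $P_{-1}D=0$, we have $P_{-1}G_k=u_k$. It follows that $\mathbb Eu_{k+1}=\mathbb EG_k=\mathbb Eu_k$, so all these variables are centered. By (3.2), $\|u_k\|_2\le4\alpha(n)^{1/2}$ for every $k$.

The averages $G^{(N)}=N^{-1}\sum_{k=0}^{N-1}G_k$ satisfy
$$P_{-1}Q_nG^{(N)}-P_{-1}G^{(N)}=\frac{u_N}{N},\qquad G^{(N)}-P_{-1}G^{(N)}-D=-\frac1N\sum_{k=0}^{N-1}|u_k|\,D .$$
Let $G$ be the weak limit in $L_0^2$ of a subsequence of these averages. The $\mathcal P_0$-measurable elements of $L_0^2$ bounded by one form a closed convex set, so $G$ is one of them. The first identity yields $P_{-1}Q_nG=P_{-1}G$. The second, together with weak lower semicontinuity of the norm, yields the last bound in (3.1). The bound on $V$ is (3.2).

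Finally, $P_{-1}(G-V)=0$ and $Q_n(G-V)=0$, and
$$G-V-D=(G-P_{-1}G-D)+P_{-1}V-V,$$
where each of the three terms has norm at most $4\alpha(n)^{1/2}$. $\square$

**Proposition 3.3.** *If $X$ is strongly mixing, then the localized variables are dense in $L^2_0$.*

*Proof.* Apply Lemma 3.2 with the origin of time moved to $t$, and let $n\to\infty$. Every bounded element of $\operatorname{ran}(P_t-P_{t-1})$ is then a limit of localized variables. The claim follows from (2.2). $\square$

### 3.2. Weakly stationary series

For the converse statements we superpose rare, large shocks of finite duration. This device is familiar from counterexamples to the central limit theorem (Herrndorf, 1983; Bradley, 2007). The following lemma is proved in Appendix A1.

**Lemma 3.4.** *Let $a_k:\mathbb Z\to H$, $k\ge1$, be finitely supported, and let $r_1,r_2,\dots$ be positive numbers.*

*(i) If $\sum_k\|a_k(t)\|^2<\infty$ for every $t$, then there is a series $Y$ with $\beta(n)\le r_n$ for all $n$ and*
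$$\mathbb E(Y_s\otimes Y_t)=\sum_ka_k(s)\otimes a_k(t).$$

*(ii) If $\sum_k\sum_t\|a_k(t)\|^2<\infty$, then there is a strictly stationary series with $\beta(n)\le r_n$ for all $n$ and spectral density $\sum_kp_k\otimes p_k$, where $p_k$ has coefficients $a_k$.*

**Theorem 3.5.** *A kernel $\Gamma:\mathbb Z\times\mathbb Z\to S_1(H)$ equals $\mathbb E(X_s\otimes X_t)$ for some strongly mixing functional time series $X$ if and only if*
$$\Gamma(s,t)=\sum_ka_k(s)\otimes a_k(t)\tag{3.3}$$
*for finitely supported sequences $a_k:\mathbb Z\to H$ with $\sum_k\|a_k(t)\|^2<\infty$ for every $t$.*

*Proof.* Sufficiency follows from Lemma 3.4(i). Conversely, by Proposition 3.3 and the Gram–Schmidt procedure, $L^2_0$ has an orthonormal basis $\{\xi_k\}$ of localized variables. The sequences $a_k(t)=\mathbb E(\bar\xi_kX_t)$ are finitely supported, and $X_t=\sum_ka_k(t)\xi_k$ in mean square. This gives (3.3) and $\sum_k\|a_k(t)\|^2=\mathbb E\|X_t\|^2$. $\square$

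To express (3.3) in the frequency domain, we associate with a spectral density $f$ the linear space
$$\mathscr M(f)=\{\phi\in L^2_H:\ f^{1/2}\phi\text{ is a trigonometric polynomial}\}.$$

**Theorem 3.6 (Herglotz's theorem under strong mixing).** *For an $S_1(H)^+$-valued measure $\mathscr F$ on $\mathbb T$, the following are equivalent.*

*(i) $\mathscr F$ is the spectral measure of a weakly stationary, strongly mixing series.*

*(ii) $\mathscr F$ has a density $f$, and $\mathscr M(f)$ is dense in $L^2_H$.*

*(iii) For every sequence of positive numbers $r_n$, $\mathscr F$ is the spectral measure of a weakly stationary series with $\beta(n)\le r_n$ for all $n$.*

*Proof.* Suppose for the moment that $\mathscr F$ has a density $f$. For $t\in\mathbb Z$ and $x\in H$, define $y_{t,x}\in L^2_H$ by
$$y_{t,x}(\omega)=e^{-it\omega}f(\omega)^{1/2}x.$$
For $\phi\in L^2_H$, let $a_\phi(t)$ denote the coefficients of the integrable function $f^{1/2}\phi$. Then
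$$\langle y_{t,x'},y_{s,x}\rangle=\langle\mathcal C_{s-t}x',x\rangle,\qquad \langle\phi,y_{t,x}\rangle=\langle a_\phi(t),x\rangle.\tag{3.4}$$

(i)$\Rightarrow$(ii). For each $x\in H$, the scalar series $\langle X_t,x\rangle$ is purely non-deterministic, because $\bigcap_j\mathcal P_j$ is trivial. By the Wold decomposition, its spectral measure is absolutely continuous. Summing over an orthonormal basis shows that $\operatorname{tr}\mathscr F$ is absolutely continuous, so $f$ exists.

Let $\mathcal H\subset L^2_0$ be the closed span of the variables $\langle x,X_t\rangle$, and let $\mathscr H\subset L^2_H$ be the closed span of the functions $y_{t,x}$. By the first identity in (3.4), the map $\langle x,X_t\rangle\mapsto y_{t,x}$ extends to a unitary operator $\mathcal T:\mathcal H\to\mathscr H$.

Let $\xi$ be localized, and let $\phi$ be the image under $\mathcal T$ of the orthogonal projection of $\xi$ onto $\mathcal H$. The second identity in (3.4) gives $a_\phi(t)=\mathbb E(\xi X_t)$, so $\phi\in\mathscr M(f)$. By Proposition 3.3, such functions $\phi$ are dense in $\mathscr H$. The space $\mathscr M(f)$ also contains $\mathscr H^\perp$, on which $a_\phi=0$. Hence it is dense.

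(ii)$\Rightarrow$(iii). Choose an orthonormal basis $\{\phi_k\}$ of $L^2_H$ inside $\mathscr M(f)$, and put $a_k=a_{\phi_k}$. By (3.4) and Parseval's identity,
$$\langle\mathcal C_{s-t}x',x\rangle=\sum_k\langle x',a_k(t)\rangle\langle a_k(s),x\rangle .$$
Thus $\sum_k\|a_k(t)\|^2=\operatorname{tr}\mathcal C_0$ and $\mathcal C_{s-t}=\sum_ka_k(s)\otimes a_k(t)$. Lemma 3.4(i) provides the required series.

(iii)$\Rightarrow$(i). Take $r_n\to0$. $\square$

**Remark 3.7 (Relation to interpolation).** By (3.4), the orthogonal complement of $\mathscr M(f)$ corresponds under $\mathcal T$ to
$$\bigcap_n\overline{\operatorname{sp}}\{\langle x,X_t\rangle:x\in H,\ |t|\ge n\}.$$
Condition (ii) therefore says that no non-zero linear functional of the series can be linearly interpolated without error from arbitrarily distant observations. For $H=\mathbb C$ and $f\ne0$, it means that $\int|q|^2/f\,dm<\infty$ for some non-zero trigonometric polynomial $q$. This is the classical condition of interpolation theory (Rozanov, 1967). Linearity is essential here: Bradley (1986) constructed a non-degenerate strongly mixing series that is determined by its values at $|t|\ge n$ for every $n$.

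**Remark 3.8 (Real-valued curves).** Let $H$ be the complexification of a real Hilbert space, and suppose that the covariance operators are real. Taking real parts in (3.3) replaces each $a_k$ by the two sequences $\operatorname{Re}a_k$ and $\operatorname{Im}a_k$. The series in Theorem 3.6(iii) can therefore be chosen real. The same argument applies to Theorem 4.1(iii) below.

## 4. A sum-of-squares representation for strictly stationary series

Every spectral measure belongs to a Gaussian series, so the usual Herglotz theorem does not distinguish weak from strict stationarity. Under summable mixing the two notions lead to different classes of measures.

**Theorem 4.1.** *For an $S_1(H)^+$-valued measure $\mathscr F$ on $\mathbb T$, the following are equivalent.*

*(i) $\mathscr F$ is the spectral measure of a strictly stationary series with $\sum_n\alpha(n)<\infty$.*

*(ii) $\mathscr F$ has a density $f$, and there are $H$-valued trigonometric polynomials $p_k$ such that $f=\sum_kp_k\otimes p_k$ almost everywhere, with convergence in trace norm.*

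*(iii) For every sequence of positive numbers $r_n$, $\mathscr F$ is the spectral measure of a strictly stationary series with $\beta(n)\le r_n$ for all $n$.*

We call a density as in (ii) a *sum of squares*. In the time domain, (ii) reads
$$\mathcal C_h=\sum_k\sum_ta_k(t+h)\otimes a_k(t)$$
with finitely supported $a_k$. Each $k$ thus contributes the autocovariances of a finite moving average.

The main work is to show that (i) implies (ii). Let $X$ be as in (i), and put $A(n)=\sum_{j\ge n}\alpha(j)$. Let $T$ be the unitary shift on $L^2_0$, which maps $g(\{X_t\})$ to $g(\{X_{t+1}\})$. Define the spaces of forward and backward martingale differences
$$K=\operatorname{ran}(P_0-P_{-1}),\qquad K'=\operatorname{ran}(Q_0-Q_1).$$
By (2.2), there are unitary operators $J:L^2_0\to L^2_K$ and $J':L^2_0\to L^2_{K'}$ with
$$J(T^t\kappa)=e^{-it\omega}\kappa,\qquad J'(T^t\kappa')=e^{-it\omega}\kappa',\qquad \kappa\in K,\ \kappa'\in K'.$$
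The operator $J$ is the frequency domain form of the martingale decomposition of Gordin (1969), as used by Peligrad and Wu (2010) and Cerovecki and Hörmann (2017). For $Y,Z\in L^2_0$,
$$\int e^{it\omega}\langle JY(\omega),JZ(\omega)\rangle\,dm=\langle Y,T^tZ\rangle,\tag{4.1}$$
and the same holds for $J'$.

**Lemma 4.2.** *Let $j<k$, and let $Y\in L^2_0$ satisfy $|Y|\le1$.*

*(a) If $Y$ is $\mathcal Q_k$-measurable, then $JP_jY$ is continuous and $\|JP_jY\|_\infty^2\le32A(k-j)$.*

*(b) If $Y$ is $\mathcal P_j$-measurable, then $J'Q_kY$ is continuous and $\|J'Q_kY\|_\infty^2\le32A(k-j)$.*

*Proof.* For (a), put $u=P_jY$. For $h\ge0$, the variable $T^{-h}u$ is $\mathcal P_{j-h}$-measurable and bounded by one. Hence (2.1) gives
$$|\langle u,T^{-h}u\rangle|=|\langle Y,T^{-h}u\rangle|\le16\,\alpha(k-j+h).$$
By (4.1), this bounds the coefficients of order $\pm h$ of the real function $\|Ju(\omega)\|^2$. Summing over $h$ gives $\|Ju(\omega)\|^2\le32A(k-j)$ almost everywhere.

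Now apply this bound with $j-N$ in place of $j$. It shows that the trigonometric polynomials $J(P_jY-P_{j-N}Y)$ converge to $Ju$ in the essential supremum norm as $N\to\infty$. So $Ju$ has a continuous version. Part (b) follows by reversing time. $\square$

The localized variable $G-V$ of Lemma 3.2 thus consists of one part that is continuous under $J$ and one that is continuous under $J'$. We have no such control of the difference in either representation alone, and so we shall use both at once. The following lemma, proved in Appendix A2, then turns approximation into an exact identity.

**Lemma 4.3.** *Let $\mathcal K$ be a Hilbert space and $\mathscr D$ a dense linear subspace of $C_{\mathcal K}$. Let $R$ be a norm continuous function on $\mathbb T$ whose values are bounded, positive and invertible operators on $\mathcal K$. Then there is a sequence $c_k\in\mathscr D$ such that*
$$\sum_k|\langle y,c_k(\omega)\rangle|^2=\langle R(\omega)y,y\rangle\qquad\text{for all }\omega\in\mathbb T,\ y\in\mathcal K .$$

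*Proof of Theorem 4.1.* Under (ii), the coefficients of the $p_k$ satisfy $\sum_k\sum_t\|a_k(t)\|^2=\operatorname{tr}\mathscr F(\mathbb T)<\infty$, so (iii) follows from Lemma 3.4(ii). Taking $r_n=2^{-n}$ in (iii) gives (i). We now assume (i) and prove (ii) in three steps.

*Step 1: a factorization of the density.* Let $\{e_i\}$ be an orthonormal basis of $H$, and put $Z_i=\langle e_i,X_0\rangle$. Define $\Psi(\omega):K\to H$ by
$$\Psi(\omega)\kappa=\sum_i\langle\kappa,JZ_i(\omega)\rangle\,e_i .$$
Since $\sum_i\int\|JZ_i\|^2dm=\mathbb E\|X_0\|^2$, this operator is Hilbert–Schmidt for almost every $\omega$, and its Hilbert–Schmidt norm is square integrable. Define $\Psi'(\omega):K'\to H$ in the same way from $J'$.

Let $Y\in L^2_0$. By (4.1), both $\Psi JY$ and $\Psi'J'Y$ have coefficients $\mathbb E(YX_t)$. Therefore
$$\Psi JY=\Psi'J'Y,\tag{4.2}$$
and this function is a trigonometric polynomial whenever $Y$ is localized.

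Moreover, $\Psi^*e_i=JZ_i$, so $\Psi\Psi^*e_i$ has coefficients $\mathbb E(Z_iX_t)=\mathcal C_te_i$. Hence $\mathscr F$ has the density $f=\Psi\Psi^*$, and likewise $f=\Psi'\Psi'^*$. On $\mathcal K=K\oplus K'$, define
$$\Phi(\omega)(\kappa,\kappa')=2^{-1/2}\big(\Psi(\omega)\kappa+\Psi'(\omega)\kappa'\big).$$
Then $\Phi\Phi^*=f$.

*Step 2: a dense subspace.* We claim that
$$\mathscr D=\{c\in C_{\mathcal K}:\ \Phi c\text{ is a trigonometric polynomial}\}$$
is dense in $C_{\mathcal K}$. This linear space is invariant under multiplication by $e^{\pm i\omega}$. By Fejér's theorem, it is therefore enough to approximate the constant functions $(D,0)$ and $(0,D')$, where $D\in K$ and $D'\in K'$ are random variables bounded by one.

Given $D$ and $n$, take $G$ and $V=Q_nG$ from Lemma 3.2, and put
$$c=(JG,\,-J'V).$$
Since $G-P_{-1}G\in K$ and $P_{-1}G=P_{-1}V$, we have
$$JG=(G-P_{-1}G)+JP_{-1}V,$$
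where the first term is constant in $\omega$. Apply Lemma 4.2(a) to $P_{-1}V$ and Lemma 4.2(b) to $Q_nG$. Together with (3.1), this shows that $c$ is continuous and that
$$\|c-(D,0)\|_\infty\le4\alpha(n)^{1/2}+2\big(32A(n)\big)^{1/2}\le16A(n)^{1/2}.$$
By (4.2), $\Phi c=2^{-1/2}\Psi J(G-V)$. As $G-V$ is localized, $c\in\mathscr D$. Since $A(n)\to0$, the function $(D,0)$ lies in the closure of $\mathscr D$.

For $(0,D')$, apply Lemma 3.2 to the time-reversed series. This gives a $\mathcal Q_0$-measurable $G'$ and $V'=P_{-n}G'$ with $Q_1G'=Q_1V'$. The same argument then applies to $c=(-JV',J'G')$.

*Step 3: conclusion.* Apply Lemma 4.3 to $\mathscr D$ with $R=I$, and put $p_k=\Phi c_k$. These are trigonometric polynomials. For almost every $\omega$ and all $x\in H$,
$$\sum_k|\langle x,p_k(\omega)\rangle|^2=\|\Phi(\omega)^*x\|^2=\langle f(\omega)x,x\rangle .$$
The partial sums of $\sum_kp_k(\omega)\otimes p_k(\omega)$ thus increase weakly to the trace class operator $f(\omega)$, and so they converge in trace norm. $\square$

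In finite dimension, finitely many polynomials account for the whole algebraic part of the condition. The next result is proved in Appendix A2.

**Proposition 4.4.** *Let $H=\mathbb C^d$. A spectral density $f\ne0$ is a sum of squares if and only if $f=WRW^*$ almost everywhere, where $W$ is a $d\times r$ matrix of trigonometric polynomials with $r\le d$, and $R$ is the almost everywhere finite limit of a non-decreasing sequence of continuous, positive definite $r\times r$ matrix functions.*

For $d=1$, the condition says that $f=|q|^2g$ with a trigonometric polynomial $q$ and a lower semicontinuous function $g:\mathbb T\to(0,\infty]$.

**Remark 4.5 (The assumptions of Theorem 4.1).** Strict stationarity cannot be replaced by weak stationarity. Let $S\subset\mathbb T$ be closed, nowhere dense and of positive measure. The density $1+1_S$ satisfies Theorem 3.6(ii). It agrees almost everywhere with no lower semicontinuous function, so it is not a sum of squares.

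Nor can summability be replaced by $\alpha(n)\to0$. The function
$$\psi(\omega)=\sum_{h\ge2}\frac{\cos h\omega}{h\log h}$$
is bounded below, tends to infinity at zero, and is the conjugate function of a continuous function (Zygmund, 1959, Chapter V). For a dense sequence $\{\omega_j\}$, put
$$f(\omega)=\exp\Big(-\sum_{j\ge1}2^{-j}\big[\psi(\omega-\omega_j)+\psi(\omega+\omega_j)\big]\Big).$$
By the Helson–Sarason theorem (Bradley, 2005, Theorem 6.2 and Section 7), a Gaussian series is strongly mixing if $\log f$ is the conjugate of a continuous function, as it is here. But $f$ has essential infimum zero on every interval, so it dominates no non-zero $|q|^2$. We do not know the weakest rate under which Theorem 4.1 remains true.

## 5. Harmonic principal components and autoregressions

Let $\nu_1(\omega)\ge\nu_2(\omega)\ge\dots$ be the eigenvalues of $f(\omega)$. They determine the errors of the harmonic principal component analysis. We first describe which eigenvalue functions are possible under summable mixing.

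**Corollary 5.1.** *Let $\dim H=\infty$, and let $\nu_1\ge\nu_2\ge\dots\ge0$ be measurable functions with $\sum_j\int\nu_j\,dm<\infty$. They are the eigenvalues of the spectral density of a strictly stationary series with $\sum_n\alpha(n)<\infty$ if and only if every non-zero $\nu_j$ has a lower semicontinuous version and satisfies $\nu_j\ge|q_j|^2$ almost everywhere for some non-zero scalar trigonometric polynomial $q_j$.*

*Proof.* Let $f=\sum_kp_k\otimes p_k$, and let $\nu_{j,N}$ be the $j$-th eigenvalue of the $N$-th partial sum. The functions $\nu_{j,N}$ are continuous and increase to $\nu_j$ almost everywhere. This gives the lower semicontinuous version.

If $\nu_j\neq0$, choose $N$ with $\nu_{j,N}\ne0$. Let $\sigma$ be the $j$-th elementary symmetric function of $\nu_{1,N},\dots,\nu_{N,N}$. It is the sum of the principal minors of order $j$ of the Gram matrix of $p_1,\dots,p_N$. Hence it is a non-zero, non-negative trigonometric polynomial. Since
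$$\sigma\le\binom Nj\|\nu_{1,N}\|_\infty^{\,j-1}\,\nu_{j,N},$$
the scalar Fejér–Riesz theorem provides $q_j$.

Conversely, take the lower semicontinuous version of a non-zero $\nu_j$. Put $g_j=\max(1,\nu_j/|q_j|^2)$ where $q_j\ne0$, and $g_j=1$ elsewhere. Then $g_j$ is lower semicontinuous and $\nu_j=|q_j|^2g_j$ almost everywhere. By Proposition 4.4, each $\nu_j$ is a sum of squares. Hence so is $\sum_j\nu_j\,e_j\otimes e_j$, and Theorem 4.1 applies. $\square$

Now fix $\ell\ge1$ and suppose that $\nu_\ell>\nu_{\ell+1}$ almost everywhere. Let $\Pi(\omega)$ be the projection onto the first $\ell$ eigenfunctions of $f(\omega)$. The optimal approximation $X^\star$ of rank $\ell$ is obtained by applying $\Pi$ in the Cramér representation (van Delft and Eichler, 2020), and its spectral density is $\Pi f\Pi$. We call $\Pi$ *rational* if $\Pi=M/q$ almost everywhere, where $M$ is a trigonometric polynomial with finite rank operators as coefficients and $q\ne0$ is a scalar trigonometric polynomial.

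**Corollary 5.2 (Mixing of the optimal approximation).** *Let $X$ be weakly stationary and strongly mixing, with $\nu_\ell>\nu_{\ell+1}$ almost everywhere. Then some strongly mixing series has the autocovariance operators of $X^\star$ if and only if $\Pi$ is rational. If $\Pi$ is rational and $X$ is strictly stationary with $\sum_n\alpha(n)<\infty$, then that series can be chosen with these two properties as well.*

*Proof.* Suppose that such a series exists. By Theorem 3.6, $\mathscr M(\Pi f\Pi)$ contains a sequence $\{\phi_k\}$ that is dense in $L^2_H$. Every constant function is an almost everywhere limit of a subsequence. Using a countable dense set of constants, we see that $\{\phi_k(\omega)\}$ is dense in $H$ for almost every $\omega$.

The trigonometric polynomials $(\Pi f\Pi)^{1/2}\phi_k$ therefore span the range of $\Pi(\omega)$ almost everywhere. Some $\ell$ of them are linearly independent on a set of positive measure. Let $W(\omega):\mathbb C^\ell\to H$ have these as its columns. Then $\det(W^*W)$ is a non-zero trigonometric polynomial, and $\Pi=W(W^*W)^{-1}W^*$ is rational.

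Conversely, let $\Pi=M/q$. Since $\|M\|\le|q|$, every zero of $q$ on $\mathbb T$ can be cancelled, and we may assume that there are none. The function $MfM^*$ is the spectral density of a finite linear filter of $X$, which inherits the stationarity and mixing properties of $X$. Moreover,
$$\Pi f\Pi=g\,MfM^*,\qquad g=|q|^{-2}.$$
Multiplication by a positive continuous function $g$ preserves condition (ii) of Theorem 3.6, because $\mathscr M(gf)=g^{-1/2}\mathscr M(f)$. It also preserves sums of squares, because $g$ is a sum of squares by Lemma 4.3. $\square$

The condition fails in very simple cases. The Gaussian series with spectral density
$$f(\omega)=\begin{pmatrix}3+\cos\omega&1\\1&3-\cos\omega\end{pmatrix}$$
is $1$-dependent. For $\ell=1$ we have $\operatorname{tr}(\Pi f)=3+(1+\cos^2\omega)^{1/2}$. This is not rational in $z=e^{i\omega}$, since $1+\cos^2\omega=(z^4+6z^2+1)/(4z^2)$ has simple zeros. So $X^\star$ is not strongly mixing.

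**Remark 5.3 (Long-memory processes).** Let $B\in S_1(H)^+$, let $\omega_1,\dots,\omega_k$ be distinct, and let $0<d_j<1/2$. The density
$$f(\omega)=\prod_{j=1}^k\big|1-e^{i(\omega-\omega_j)}\big|^{-2d_j}\,B$$
models ordinary or cyclical long memory. Its scalar factor is positive and lower semicontinuous, so $f$ is a sum of squares. By Theorem 4.1, it belongs to a strictly stationary series whose coefficients $\beta(n)$ decay as fast as we please. When only second moments are assumed, fast mixing thus allows such poles, although it excludes jumps of $\mathscr F$.

Our last example shows an obstruction that has no finite dimensional counterpart.

**Example 5.4 (A functional autoregression with no mixing version).** Let $H=L^2([0,1])$. Let $\Sigma$ have eigenfunctions $e^{2\pi ij\tau}$ and eigenvalues $e^{-2|j|}$, $j\in\mathbb Z$. Then $\Sigma$ is injective, and the range of $\Sigma^{1/2}$ consists of real analytic periodic functions. Let $\rho$ be multiplication by $\theta(\tau)=e^{-1/\tau}$, and consider the stationary solution of
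$$X_t=\rho X_{t-1}+\varepsilon_t,$$
where $\{\varepsilon_t\}$ is any white noise with covariance operator $\Sigma$. The operators $\mathcal C_h$ decay exponentially in trace norm, and
$$f(\omega)=(I-e^{-i\omega}\rho)^{-1}\,\Sigma\,(I-e^{i\omega}\rho)^{-1}$$
is injective for every $\omega$. Every finite dimensional projection of $X$ therefore has an analytic, positive definite spectral density, which is a sum of squares by Proposition 4.4.

We claim that nevertheless $\mathscr M(f)=\{0\}$. Let $p=f^{1/2}\phi$ be a trigonometric polynomial. After multiplication by a power of $e^{i\omega}$, its coefficients $a(t)$ vanish outside $\{0,\dots,d-1\}$ for some $d$. By the polar decomposition,
$$\operatorname{ran}f(\omega)^{1/2}=(I-e^{-i\omega}\rho)^{-1}\operatorname{ran}\Sigma^{1/2}.$$
So the trigonometric polynomial $(I-e^{-i\omega}\rho)p(\omega)$ takes values in $\operatorname{ran}\Sigma^{1/2}$ for almost every $\omega$. Its coefficients $b(t)=a(t)-\rho a(t-1)$ are finite linear combinations of such values, and hence are real analytic functions of $\tau$. Telescoping gives
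$$\sum_{t=0}^d\theta^{\,d-t}\,b(t)=a(d)=0 .$$
Suppose that some $b(t)$ is non-zero, and let $s$ be the largest such index. Then
$$b(s)=-\sum_{t<s}\theta^{\,s-t}b(t)=O(e^{-1/\tau})\qquad\text{as }\tau\downarrow0,$$
which is impossible for a non-zero function that is analytic at $0$. Thus $b=0$, so $p=0$ and $\phi=0$.

By Theorem 3.6, no strongly mixing series has the autocovariance operators of $X$. In particular, no choice of the distribution of the noise makes $X$ strongly mixing.

## Appendix

### A1. Proof of Lemma 3.4

We may discard any $a_k$ that vanishes identically. Let $d_k$ be the diameter of the support of $a_k$, and put
$$\delta_k=2^{-k-2}(d_k+1)^{-1}\min\{1,r_1,\dots,r_{d_k}\}.$$
Let $\epsilon_{k,s}$, $k\ge1$, $s\in\mathbb Z$, be independent random variables. The variable $\epsilon_{k,s}$ takes each of the values $\pm\delta_k^{-1/2}$ with probability $\delta_k/2$ and is zero otherwise. These variables are centered and orthonormal. Define
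$$Y_t=\sum_k\sum_{s\in S}a_k(t-s)\,\epsilon_{k,s},$$
with $S=\{0\}$ in case (i) and $S=\mathbb Z$ in case (ii). The sum converges in mean square and has the stated second order structure. In case (ii), $Y$ is strictly stationary.

Fix $j\in\mathbb Z$ and $n\ge1$. Let $\mathcal I$ be the set of pairs $(k,s)$ with $s\in S$ for which the support of $a_k(\cdot-s)$ meets both $(-\infty,j]$ and $[j+n,\infty)$. Such pairs occur only if $d_k\ge n$, and there are at most $d_k$ of them for each $k$. Let $Y'$ be defined like $Y$ with these pairs omitted.

Then $(Y'_t)_{t\le j}$ and $(Y'_t)_{t\ge j+n}$ depend on disjoint sets of the $\epsilon_{k,s}$, so they are independent. Furthermore,
$$\mathbb P(Y\ne Y')\le\sum_{(k,s)\in\mathcal I}\delta_k\le\sum_{k:\,d_k\ge n}d_k\delta_k\le r_n/4 .$$
Passing from $Y'$ to $Y$ changes the joint law of the two segments, and each of their two marginal laws, by at most $r_n/4$ in total variation. Hence $\beta(n)\le3r_n/4$. $\square$

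### A2. Proofs of Section 4

*Proof of Lemma 4.3.* Let $\{e_j\}$ be an orthonormal basis of $\mathcal K$. The functions $R^{1/2}$ and $R^{-1/2}$ are norm continuous and bounded. Since $\mathscr D$ is dense, we can choose $c_j\in\mathscr D$ with
$$\sum_j\|R^{-1/2}c_j-e_j\|_\infty^2\le\frac1{16}.$$
Define $B(\omega)$ by $B(\omega)e_j=R(\omega)^{-1/2}c_j(\omega)$. Then $B(\omega)-I$ has Hilbert–Schmidt norm at most $1/4$. It is continuous in that norm, because the series over its columns converges uniformly. Hence
$$\tfrac9{16}I\le BB^*\le\tfrac{25}{16}I,\qquad \sum_j|\langle y,c_j\rangle|^2=\langle R^{1/2}BB^*R^{1/2}y,y\rangle .$$
The function $R_1=R-\frac12R^{1/2}BB^*R^{1/2}$ is norm continuous and satisfies
$$\tfrac7{32}R\le R_1\le\tfrac{23}{32}R,\qquad \langle Ry,y\rangle=\sum_j|\langle y,2^{-1/2}c_j\rangle|^2+\langle R_1y,y\rangle .$$
So $R_1$ again satisfies the assumptions of the lemma, and we can repeat the construction. After $N$ steps, the remainder lies between $0$ and $(23/32)^NR$. The functions $2^{-1/2}c_j$ from all steps together form the required sequence. $\square$

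*Proof of Proposition 4.4.* Let $f=\sum_kp_k\otimes p_k$. The ring $\Lambda$ of scalar trigonometric polynomials is a principal ideal domain. The submodule of $\Lambda^d$ generated by the $p_k$ is therefore free, of some rank $1\le r\le d$. Let the columns of $W$ form a basis of it, and write $p_k=Wc_k$ with $c_k\in\Lambda^r$.

Each column of $W$ is a finite $\Lambda$-linear combination of the $p_k$. Hence, for some $N$, each unit vector of $\mathbb C^r$ is a $\Lambda$-linear combination of $c_1,\dots,c_N$. It follows that $R_n=\sum_{k\le n}c_k\otimes c_k$ is positive definite at every $\omega$ when $n\ge N$. These functions are continuous and non-decreasing in $n$, and $WR_nW^*\to f$ almost everywhere. Since $W(\omega)$ is injective for all but finitely many $\omega$, the limit $R$ is finite almost everywhere.

Conversely, let $f=WRW^*$, where continuous positive definite functions $R_n$, $n\ge1$, increase to $R$. Put $R_0=0$. The increments
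$$(1-2^{-n})R_n-(1-2^{-n+1})R_{n-1}\ \ge\ 2^{-n}R_n,\qquad n\ge1,$$
are continuous and positive definite, and their sum is $R$. Apply Lemma 4.3 to each increment, with $\mathscr D$ the space of $\mathbb C^r$-valued trigonometric polynomials. This writes $R$ as a countable sum of terms $c\otimes c$, and hence $f$ as the sum of the terms $Wc\otimes Wc$. $\square$
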